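# Waiting Time Guarantees Beyond Box Uncertainty: A Closed-Form Rule and an Approximation Scheme for Separable Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** A provider chooses a customer sequence and appointment times to minimize the worst-case cost of idle time and overtime, subject to an individual waiting time guarantee for each customer. Known sequencing rules require box uncertainty. We study the problem with constant idle time costs when service time deviations share separable convex budgets, as in Bertsimas–Sim sets and axis-parallel ellipsoids. ***Methodology/results:*** For one budget, we give a closed-form rule that meets all guarantees. Under an integer Bertsimas–Sim budget, it is optimal in every scenario, up to an additive term independent of the number $n$ of customers. Under an axis-parallel ellipsoid, the problem is strongly NP-hard, but the rule's time reserve is at most 1.458 times the minimum, plus the largest guarantee. For a fixed number of budgets and a fixed positive overtime cost, a polynomial-time scheme loses only a factor $1+\varepsilon$ in cost and in the guarantees. For axis-parallel ellipsoids it meets the guarantees exactly. For convex sets given only by an oracle, a loss of order $\sqrt n/\log n$ is unavoidable. The rule also meets chance constraints for independent bounded service times with individual no-show probabilities, and is nearly optimal in a large-deviation regime. ***Managerial implications:*** In long sessions with one uncertainty budget, customers can be sequenced by waiting tolerance alone. Their variability is needed only to set slot lengths.

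## 1. Introduction

Customers accept some waiting, but only up to a point. Bauerhenne, Kolisch, and Schulz (2024) therefore introduced the Robust Appointment Scheduling Problem with Waiting Time Guarantees (RASWTG), in which each customer's worst-case wait is bounded by an individual threshold. For box uncertainty, constant idle time costs, and zero no-shows, they solve it with a sorting rule.

A box allows all customers to take their longest time on the same day. The session must then be planned for the sum of all worst cases, however patient the customers are. Bauerhenne et al. identify this as a limitation and ask whether analytical tractability survives under more general uncertainty sets. They also ask about chance constraints and individual no-show predictions.

The difficulty is structural. Under a box, one scenario maximizes all waiting times at once. Under a shared budget, different customers have different worst cases, each of which spends the whole budget on its own stretch of the sequence. We obtain three groups of results, all for constant idle time costs.

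**A Closed-Form Rule.** For one separable budget, the Smallest-Tolerance-First (STF) rule sorts customers by their guarantees and gives each a buffer that depends only on that customer's data. We prove a lower bound for all sequences in terms of the same buffers. It matches up to an additive term for integer Bertsimas–Sim budgets, and up to a further factor of 1.458 for axis-parallel ellipsoids. The argument extends to chance constraints in a large-deviation regime.

**An Approximation Scheme.** For any fixed number of separable convex budgets and fixed positive overtime cost, we approximate the cost and the guarantees within $1+\varepsilon$ in polynomial time. Guarantees and budget functions may differ arbitrarily between customers. For quadratic budgets, the guarantees are met exactly.

**Limits of Tractability.** The problem is strongly NP-hard for one axis-parallel ellipsoid and a common guarantee. For convex sets given by an oracle, in which any deviation can be reset to zero, the best simultaneous approximation factor is $\sqrt n$ up to a logarithmic factor, again for fixed positive overtime cost.

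Section 2 discusses earlier work. Section 3 gives the model and the complexity results, and Section 4 the rule and the scheme. The Appendix contains all proofs.

## 2. Literature Review

### 2.1. Robust Optimization Framework

Mittal et al. (2014) and Schulz and Udwani (2019) minimize a weighted sum of idle and waiting times under box uncertainty. Gmeiner and Schulz (2026) discuss the current state of that sequencing problem. Brugman et al. (2024) give an exact procedure for a weighted sum objective over general convex sets. Mak et al. (2015) and de Kemp et al. (2021) analyze sequencing by variance, also for weighted sums.

Our main examples of uncertainty sets come from Ben-Tal and Nemirovski (2000) and Bertsimas and Sim (2004). In project scheduling, Bendotti et al. (2021) guarantee the start times of selected jobs under budgeted uncertainty.

### 2.2. Modeling Waiting Time

Qi (2017), Bendavid et al. (2018), and Benjaafar et al. (2023) control individual waiting times through a risk measure, a delay probability, and an expectation, respectively.

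Two of our slot formulas have counterparts in queueing theory. The logarithmic moment generating function in Section 4.3 is Kelly's (1991) effective bandwidth, and its feasibility proof is Kingman's (1964) martingale argument. The ellipsoidal buffer corresponds to the waiting time bound of Bandi et al. (2015) for a homogeneous robust queue.

### 2.3. Our Contribution

To our knowledge, no sequencing guarantee for RASWTG was known beyond boxes. The main new ingredients are a lower bound for all sequences with heterogeneous guarantees, and a decomposition of any schedule into blocks that each involve one time scale. We also use random shifting in the spirit of Hochbaum and Maass (1985) and the rounding method of Beck and Fiala (1981). The oracle lower bound adapts the hidden partition of Svitkina and Fleischer (2011).

## 3. Waiting Time Guarantees under General Uncertainty Sets

### 3.1. Mathematical Model

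Customer $j\in[n]$ has a guarantee $W_j\ge0$ and a service time $p_j=\mu_j+x_j\ge0$. The deviation vector $x$ lies in a nonempty compact convex set $X$. We assume that $X$ is *solid*: replacing any coordinates of a point of $X$ by zero gives a point of $X$.

We say that $X$ has *$r$ separable budgets* if
$$X=\Big\{x:\ a_j\le x_j\le d_j\ \ \forall j,\quad \sum_j\varphi_{jk}(x_j)\le1\ \ \forall k\in[r]\Big\},$$
where $a_j\le0\le d_j$ and each $\varphi_{jk}:[a_j,d_j]\to[0,1]$ is continuous and convex with $\varphi_{jk}(0)=0$. For $r=1$ we write $\varphi_j$. There are two main examples.

- A *Bertsimas–Sim budget* $\Gamma$ has $\varphi_j(x)=x/(\Gamma d_j)$ for $x>0$.
- An *ellipsoid* has $\varphi_j(x)=x^2/\sigma_j^2$. Our ellipsoids are thus axis-parallel and may be intersected with a box.

A schedule consists of a service sequence and appointment times $A_1=0,A_2,\dots,A_n$. We number the customers by their positions in the sequence under discussion. Completion times are $C_0=0$ and $C_i=\max\{A_i,C_{i-1}\}+p_i$. A schedule is *feasible* if $C_{i-1}-A_i\le W_i$ for all $i$ and all $x\in X$. We permit negative appointment times, since raising them to zero changes no completion time.

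Write $x(S)=\sum_{j\in S}x_j$ and $[l,i)=\{l,\dots,i-1\}$. The regular working time is $L$. Idle time costs 1 per unit and overtime costs $c_o$, so
$$\mathrm{cost}(x)=L-p([n])+(1+c_o)(C_n-L)^+.\tag{1}$$
Let OPT be the smallest worst-case cost of a feasible schedule. For a box, this is the model of Bauerhenne et al. with constant idle time costs and zero no-shows.

Define
$$f(S)=\max_{x\in X}x(S),\qquad B_i=A_i-\mu[1,i),\qquad \Psi=\max_{x\in X}C_n-\mu([n]).$$
The function $f$ is nonnegative, monotone, and subadditive. We call $B_i$ the *offset* of customer $i$. We call $\Psi$ the *reserve*: it is the time needed beyond the nominal work in the worst case.

Any set of customers, called *cuts*, divides the sequence into *windows*. A window begins at customer 1 and at each cut.

**Lemma 1 (Offsets and Cuts).** *Fix a sequence.*

*(i) The reserve is $\Psi=\max_i\{B_i+f[i,n]\}$, and the schedule is feasible if and only if*
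$$B_l+f[l,i)\le B_i+W_i\qquad\text{for all }l<i.\tag{2}$$

*(ii) For every feasible schedule and every set of cuts,*
$$\Psi\ \ge\sum_{\text{windows }I}f(I)-\sum_{\text{cuts }j}W_j.\tag{3}$$

*(iii) Define the ASAP offsets by $B_1=0$ and $B_i=F_i-W_i$, where $F_i=\max_{l<i}\{B_l+f[l,i)\}$. They are componentwise smallest among offsets satisfying (2) and $B_1\ge0$, and they minimize cost in every scenario. Moreover, $F_i$ is the maximum of the right side of (3) over all ways of cutting $[1,i)$.*

*(iv) Let $\theta=c_o/(1+c_o)$, $f^-=\max_{x\in X}(-x([n]))$, and*
$$G_i=\max_{x\in X}\{\theta x[i,n]-(1-\theta)x[1,i)\},\qquad \Phi=\max_i\{B_i+G_i\}.$$
*The worst-case cost equals*
$$\max\{L-\mu([n])+f^-,\ (1+c_o)\Phi-c_o(L-\mu([n]))\},$$
*and is at least $\theta(\Psi+f^-)$.*

Part (iii) extends the As Soon As Possible rule of Bauerhenne et al. The remaining task is to choose the sequence.

### 3.2. Complexity Analysis

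With constant idle time costs, the box problem is solved by sorting. One ellipsoid makes it hard.

**Theorem 1 (Strong NP-Hardness).** *Minimizing the worst-case cost is strongly NP-hard, even for one ellipsoid, a common guarantee, and $c_o=1$.*

In the reduction, highly variable customers separate the others into groups. A group needs almost no buffer exactly when its total $\sigma_j^2$ is at most $W^2$.

A schedule is *$\rho$-approximate* if it meets the guarantees $\rho W_j$ and has worst-case cost at most $\rho\,\mathrm{OPT}$. The next result shows that some structure of $X$ is needed for any constant $\rho$.

**Theorem 2 (General Convex Sets).** *Fix $c_o>0$, and let a solid convex set $X$ be given by a linear optimization oracle.*

*(a) An $O(\sqrt n)$-approximate schedule can be computed with $n+1$ oracle calls.*

*(b) No randomized algorithm with polynomially many oracle calls finds a $\sqrt n/(3\lceil\log_2n\rceil)$-approximate schedule with probability $1/2$ on all sufficiently large instances. This holds even for a common guarantee and $\sqrt n+1$ linear budgets.*

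## 4. Near-Optimal Scheduling and Sequencing

Table 1 lists the settings treated in this section.

**Table 1. Uncertainty Models and Solution Methods**

| Section | Uncertainty model | Method |
|---|---|---|
| 4.1 | One separable budget | Closed-form STF rule |
| 4.2 | Fixed number of separable budgets | Approximation scheme |
| 4.3 | Independent service times and no-shows | STF with effective bandwidths |

### 4.1. A Closed-Form Rule for One Budget

Define the *buffer* of customer $j$ as
$$b_j=\max_{a_j\le x\le d_j}\{x-W_j\varphi_j(x)\}.$$
The **STF rule** serves customers in nondecreasing order of $W_j$ and sets $A_{i+1}=A_i+\mu_i+b_i$.

For a Bertsimas–Sim budget, $b_j=(d_j-W_j/\Gamma)^+$. For an ellipsoid with $d_j=\sigma_j$, the buffer is $\sigma_j^2/(4W_j)$ if $\sigma_j\le2W_j$, and $\sigma_j-W_j$ otherwise.

Let $\xi_j\ge0$ attain the maximum defining $b_j$, and let $\tau=\max_j\varphi_j(\xi_j)$. For an ellipsoid, $\tau\le\max_j(\sigma_j/2W_j)^2$.

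**Theorem 3 (Smallest Tolerance First).** *For one separable budget, the STF schedule is feasible and has reserve at most $b([n])+W_{\max}$. The following bounds hold for every sequence.*

*(a) For a Bertsimas–Sim budget with integer $\Gamma\ge1$, every feasible schedule has $\Psi\ge b([n])$.*

*(b) For an ellipsoid, every feasible schedule has $\Psi\ge b([n])/\rho$, where $\rho=\min\{1+\tau,(3+2\sqrt2)/4\}<1.458$.*

*(c) For an arbitrary separable budget, let $\rho=\min\{1+\tau,1/\ln2\}<1.443$. Every schedule meeting the guarantees $W_j/\rho$ has $\Psi\ge b([n])/\rho$.*

The lower bounds come from (3). We lay the budget shares $\varphi_j(\xi_j)$ along a line and cut at a randomly shifted unit grid. Each window then uses about one budget. Customer $j$ becomes a cut with probability $\varphi_j(\xi_j)$ and so contributes about $\xi_j-W_j\varphi_j(\xi_j)=b_j$, whatever the sequence.

**Corollary 1 (Cost of STF).** *Let $\Delta=\max_j(W_j+d_j-a_j)$.*

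*In case (a), every feasible schedule $S$ and every $x\in X$ satisfy*
$$\mathrm{cost}_{\rm STF}(x)\le\mathrm{cost}_S(x)+2(1+c_o)\Delta.$$

*In case (b), if $L\le\mu([n])$, the worst-case cost of STF is at most $\rho\,\mathrm{OPT}+3(1+c_o)\Delta$.*

The first bound holds scenario by scenario, so it also holds for expected cost under any distribution on $X$. To illustrate the saving, take $d_j=10$ minutes, $W_j=30$ minutes, and $\Gamma=5$. The box requires a reserve of $10n$ minutes. STF needs at most $4n+30$, and no schedule needs less than $4n$.

### 4.2. An Approximation Scheme for a Fixed Number of Budgets

More computation removes both the additive term and the constant factor. For $\alpha\in\mathbb R_+^r$, define
$$g_j(y,\alpha)=\max_{a_j\le x\le d_j}\Big\{yx-\sum_k\alpha_k\varphi_{jk}(x)\Big\}.$$

**Theorem 4 (Approximation Scheme).** *Fix $r$, $c_o>0$, and $\varepsilon>0$. Let $X$ have $r$ separable budgets. Suppose the data are rational and each $g_j$ can be evaluated in polynomial time, as for piecewise linear or quadratic budgets.*

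*Then a $(1+\varepsilon)$-approximate schedule can be computed in polynomial time. If every $\varphi_{jk}$ is a multiple of $x^2$, the schedule can be chosen to meet the guarantees $W_j$ exactly.*

The obstacle is that guarantees may lie on many time scales. However, a customer with a small guarantee always finds a small backlog, so it is cheap to empty the system just before that customer. This splits an optimal schedule into independent blocks of constant description size. We enumerate their multiplicities approximately and fill them by linear programming.

### 4.3. Chance Constraints and Individual No-Shows

Now let the $p_j$ be independent random variables in $[0,\bar p]$, and let all $W_j>0$. An individual no-show probability is an atom of $p_j$ at zero. A schedule meets the guarantees *at level $\Gamma>0$* if
$$\Pr(C_{i-1}-A_i>W_i)\le e^{-\Gamma}\quad\text{for all }i.$$
By independence, conditioning on customer $i$ showing up does not change this probability. Define the slot lengths
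$$s_j=\frac{W_j}{\Gamma}\ln\mathbb E\,e^{\Gamma p_j/W_j}.$$

**Theorem 5 (Chance Constraints).**

*(a) Serving customers in nondecreasing order of $W_j$, with $A_{i+1}=A_i+s_i$, meets the guarantees at level $\Gamma$ and has $A_n\le s([n])$.*

*(b) Suppose $0<\eta\le1/4$ and*
$$2W_{\max}^2/\Gamma+\bar p\,W_{\max}\le\eta^3W_{\min}^2.\tag{4}$$
*Then every schedule, in any sequence, that meets the guarantees $(1-4\eta)W_j$ at level $\Gamma$ has $A_n\ge s([n])-W_{\max}-\bar p$.*

Condition (4) does not involve $n$. It allows $\eta\to0$ when $\Gamma\to\infty$, $\bar p/W_{\min}\to0$, and $W_{\max}/W_{\min}$ stays bounded.

## 5. Conclusion

Waiting time guarantees remain tractable well beyond boxes. One separable budget admits a closed-form rule, and a fixed number of budgets admits an approximation scheme. Arbitrary convex sets given by an oracle admit no constant factor.

We have not treated position-dependent idle time costs or the fixed no-show count of Bauerhenne et al. The approximation scheme is not practical, and we do not claim that the constants 1.458 and 1.443 are tight. It remains open whether Theorem 4 holds with exact guarantees for all separable budgets.

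## References

Bandi C, Bertsimas D, Youssef N (2015) Robust queueing theory. *Oper. Res.* 63(3).

Bauerhenne C, Kolisch R, Schulz AS (2024) Robust appointment scheduling with waiting time guarantees. arXiv:2402.12561; doi:10.1287/msom.2024.0852.

Beck J, Fiala T (1981) "Integer-making" theorems. *Discrete Appl. Math.* 3(1).

Ben-Tal A, Nemirovski A (2000) Robust solutions of linear programming problems contaminated with uncertain data. *Math. Programming* 88.

Bendavid I, Marmor YN, Shnits B (2018) Developing an optimal appointment scheduling for systems with rigid standby time under pre-determined quality of service. *Flexible Services Manufacturing J.* 30(1).

Bendotti P, Chrétienne P, Fouilhoux P, Pass-Lanneau A (2021) Dominance-based linear formulation for the anchor-robust project scheduling problem. arXiv:2106.12055.

Benjaafar S, Chen D, Wang R, Yan Z (2023) Appointment scheduling under a service-level constraint. *Manufacturing Service Oper. Management* 25(1).

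Bertsimas D, Sim M (2004) The price of robustness. *Oper. Res.* 52(1).

Brugman J, den Hertog D, van Leeuwaarden JSH (2024) Robust appointment scheduling for general convex uncertainty sets. Optimization Online.

de Kemp MA, Mandjes M, Olver N (2021) Performance of the smallest-variance-first rule in appointment sequencing. *Oper. Res.* 69(6).

Garey MR, Johnson DS (1979) *Computers and Intractability.* Freeman.

Gmeiner S, Schulz AS (2026) Block stacking, airplane refueling, and robust appointment scheduling. arXiv:2602.11366.

Hochbaum DS, Maass W (1985) Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* 32(1).

Kelly FP (1991) Effective bandwidths at multi-class queues. *Queueing Systems* 9.

Kingman JFC (1964) A martingale inequality in the theory of queues. *Proc. Cambridge Philos. Soc.* 60.

Mak HY, Rong Y, Zhang J (2015) Appointment scheduling with limited distributional information. *Management Sci.* 61(2).

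Mittal S, Schulz AS, Stiller S (2014) Robust appointment scheduling. *APPROX/RANDOM*, LIPIcs 28.

Qi J (2017) Mitigating delays and unfairness in appointment systems. *Management Sci.* 63(2).

Schulz AS, Udwani R (2019) Robust appointment scheduling with heterogeneous costs. *APPROX/RANDOM*, LIPIcs 145.

Svitkina Z, Fleischer L (2011) Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM J. Comput.* 40(6).

## Appendix: Proofs

We begin with two lemmas, then prove the closed-form rules and the approximation scheme, and finish with the complexity results.

### A. Offsets and Random Cuts

**Proof of Lemma 1.** Induction gives
$$C_i=\mu[1,i]+\max_{l\le i}\{B_l+x[l,i]\}.$$
Maximizing over $X$ proves (i). For (ii), add (2) over all windows but the last, and apply the formula for $\Psi$ to the last. A cut at customer 1 only weakens the bound. Part (iii) follows by induction on $i$, since $C_n$ is nondecreasing in the offsets.

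Substituting $C_n$ into (1) gives the formula in (iv). Averaging its two terms with weights $\theta$ and $1-\theta$ gives $\theta f^-+\Phi$. An index $i$ attaining $\Psi$ has $B_i\ge0$, because $\Psi\ge f([n])\ge f[i,n]$. By solidity, $G_i\ge\theta f[i,n]$. Hence $\Phi\ge\theta\Psi$. □

**Lemma 2 (Random Cuts).** *Let $t_1,\dots,t_n\in[0,1]$. There is a random set of cuts containing each $j$ with probability $t_j$, with the following property. If $I$ is the window containing $j$ and $O_j=(t(I)-1)^+$, then*
$$O_j\le\max_lt_l,\qquad \Pr(O_j>y)\le1-y\quad(0\le y\le1).$$

**Proof.** Let $z_j=t[1,j]$ and $J_j=(z_{j-1},z_j]$. Draw $U$ uniformly from $[0,1)$, and make $j$ a cut if $J_j$ meets $U+\mathbb Z$.

Fix $j$, and let $V$ be the largest grid point at most $z_j$. It is uniform on $(z_j-1,z_j]$. The intervals of the window of $j$ end before $V+1$. If $V\le0$, then $O_j=0$. Otherwise the window begins with the customer $l$ for which $V\in J_l$, and $O_j\le V-z_{l-1}\le t_l$.

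If the range of $V$ contains a whole interval $J_l$ of length at least $y$, then $\Pr(O_j\le y)\ge y$. If not, $O_j>y$ requires $V$ to lie in the one interval that the range covers only partly, farther than $y$ from its left end. This has probability at most $1-y$. □

### B. The Closed-Form Rules

**Proof of Theorem 3.** In the STF sequence, every $x\in X$ and $j\le i$ satisfy
$$x_j-b_j\le W_j\varphi_j(x_j)\le W_i\varphi_j(x_j).$$
Summing over $[l,i)$ gives (2). Summing over $[l,n]$ with $i=n$ gives the bound on the reserve.

(a) In any sequence, number the customers with $b_j>0$ consecutively. Cut at those whose number lies in a uniformly random residue class modulo $\Gamma$. Each window contains at most $\Gamma$ numbered customers, so its $f$-value is at least the sum of their $d_j$. Each numbered customer is a cut with probability $1/\Gamma$. Taking expectations in (3) gives $\Psi\ge b([n])$.

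(c) Apply Lemma 2 with $t_j=\varphi_j(\xi_j)$. By convexity, the vector equal to $\xi_j/(1+O_j)$ on one window and zero elsewhere lies in $X$. Lemma 2 gives
$$\mathbb E\frac1{1+O_j}\ge\max\Big\{\frac1{1+\tau},\int_0^1\frac{dy}{1+y}\Big\}=\frac1\rho.$$
Taking expectations in (3), with guarantees $W_j/\rho$, yields $\Psi\ge\sum_j(\xi_j-W_jt_j)/\rho=b([n])/\rho$.

(b) Let $\kappa=\rho^{-1/2}$ and use $t_j=\kappa^2\varphi_j(\xi_j)$. The vector equal to $\kappa\xi_j/\sqrt{1+O_j}$ on one window and zero elsewhere lies in $X$. Moreover,
$$\mathbb E(1+O_j)^{-1/2}\ge\max\{(1+\tau)^{-1/2},\,2(\sqrt2-1)\}=\kappa.$$
Thus $\Psi\ge\sum_j(\kappa^2\xi_j-W_jt_j)=b([n])/\rho$. □

**Proof of Corollary 1.** For a feasible schedule $S$, (2) and subadditivity give $\Psi_S\le B_n+W_n+d_n$. Also $C_n\ge\mu([n])+B_n+a_n$. So $C_n\ge\mu([n])+\Psi_S-\Delta$ in every scenario, and (1) gives
$$\mathrm{cost}_{\rm STF}(x)\le\mathrm{cost}_S(x)+(1+c_o)(\Psi_{\rm STF}-\Psi_S+\Delta)^+.$$
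In case (a), $\Psi_{\rm STF}-\Psi_S\le\Delta$. In case (b), this difference is at most $(\rho-1)\Psi_S+\Delta$. If $S$ is optimal and $L\le\mu([n])$, the scenario $x=0$ shows that $(1+c_o)(\Psi_S-\Delta)\le\mathrm{OPT}$. Both claims follow. □

**Proof of Theorem 5.** Put $\nu_j=\Gamma/W_j$.

(a) For $j<i$ we have $\nu_i\le\nu_j$, so Jensen's inequality gives $\mathbb E e^{\nu_i(p_j-s_j)}\le1$. The products of these exponentials, taken backward from $i-1$, form a nonnegative supermartingale. Since $C_{i-1}-A_i=\max_{l<i}(p-s)[l,i)$, the maximal inequality bounds the violation probability by $e^{-\nu_iW_i}=e^{-\Gamma}$.

(b) Let $\Lambda_j(\nu)=\ln\mathbb Ee^{\nu p_j}$. Let $Q$ be the product measure obtained by tilting each $p_j$ exponentially with parameter $\nu_j$. Under $Q$, coordinate $j$ has mean $m_j=\Lambda_j'(\nu_j)$. Its relative entropy with respect to the original law is
$$K_j=\nu_j(m_j-s_j)\le\nu_j\bar p\le\eta\Gamma,$$
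where the last step uses (4).

Boundedness gives $\Lambda_j'''\le\bar p\Lambda_j''$, and hence
$$K_j=\int_0^{\nu_j}\nu\Lambda_j''(\nu)\,d\nu\ge\Lambda_j''(\nu_j)\int_0^{\nu_j}\nu e^{-(\nu_j-\nu)\bar p}\,d\nu\ge\frac{\nu_j^2\,\mathrm{Var}_Q(p_j)}{2+\nu_j\bar p}.\tag{5}$$
Here we used $(u-1+e^{-u})/u^2\ge1/(2+u)$ for $u>0$.

Apply Lemma 2 to the first $n-1$ customers with $t_j=K_j/((1-3\eta)\Gamma)\le1$. Each window $I=[l,i)$ has $K(I)\le(1-2\eta)\Gamma$. By (4) and (5), $\mathrm{Var}_Q\,p(I)\le\eta^3W_{\min}^2$.

The event
$$H=\{p(I)>A_i-A_l+(1-4\eta)W_i\}$$
implies a violation for customer $i$, so $\Pr(H)\le e^{-\Gamma}$. The data processing inequality for relative entropy gives $\Gamma\, Q(H)\le K(I)+\ln2$. Since (4) implies $\ln2\le\eta\Gamma$, we obtain $Q(H)\le1-\eta$. By Chebyshev's inequality, the threshold in $H$ is therefore at least $m(I)-\eta W_{\min}$. Thus
$$m(I)\le A_i-A_l+(1-3\eta)W_i.$$
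Summing over the windows and averaging over the cuts gives
$$m[1,n)\le A_n+W_n+\sum_{j<n}K_jW_j/\Gamma.$$
Since $K_jW_j/\Gamma=m_j-s_j$ and $s_n\le\bar p$, the claim follows. □

### C. The Approximation Scheme

We use a standard variant of Beck–Fiala rounding.

**Lemma 3 (Rounding).** *Consider a fractional assignment of customers to options, and linear forms in its variables with coefficients in $[0,1]$. Suppose each variable occurs in at most $M$ forms. An integral assignment that increases each form by at most $2M$ can be found in polynomial time.*

**Proof.** Suppose $k>0$ variables are fractional. They belong to at most $k/2$ customers, and fewer than $k/2$ forms contain more than $2M$ of them. Some nonzero direction in these variables therefore preserves those forms and all assignment equations. Move along it until another variable becomes integral, and repeat. A form changes only once it has at most $2M$ fractional variables. □

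**Proof of Theorem 4.** We obtain errors $O(\varepsilon)$, where $O(\cdot)$ hides only $r$ and $c_o$. A *constant* may also depend on $\varepsilon$. Assume that $1/\varepsilon\ge4$ is a sufficiently large integer, and put $\delta=\varepsilon^3$. To *guess* means to try all possibilities, discarding those for which the construction fails.

*Step 0: Duality and reduction to a list of sequences.* Slater's condition holds at $x=0$, so
$$h(y):=\max_{x\in X}y\cdot x=\min_{\alpha\ge0}\Big\{\|\alpha\|_1+\sum_jg_j(y_j,\alpha)\Big\}.$$
Each $g_j$ is nonnegative, nonincreasing in $\alpha$, and zero at $y=0$. Let $\mathcal A_\lambda=\{0,\delta\lambda,\dots,\lambda\}^r$, a grid with a constant number $q$ of points. If $h(y)\le\lambda$, rounding an optimal multiplier up gives $\alpha\in\mathcal A_\lambda$ with
$$\sum_jg_j(y_j,\alpha)\le\lambda,\qquad\|\alpha\|_1+\sum_jg_j(y_j,\alpha)\le h(y)+r\delta\lambda.\tag{6}$$

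Let $D=\max_j(d_j-a_j)$, which we may assume positive. Fix an optimal ASAP schedule, with values $B_i$, $G_i$, $\Psi^*$, $\Phi^*$. Then $D\le\Psi^*+f^-\le nD$. Guess $T$ with
$$\Psi^*+f^-\le T\le2(\Psi^*+f^-).$$
All $G_i$ are at most $T$, and $T=O(\mathrm{OPT})$ by Lemma 1(iv).

For $\|y\|_\infty\le1$, a multiplier grid of polynomial size estimates $h(y)$ from above within $\varepsilon D/n$. For any sequence and guarantees, we can thus compute feasible offsets within $\varepsilon D$ of ASAP, and their worst-case cost within $O(\varepsilon D)$. It suffices to list polynomially many sequences, one of which has $\Phi\le\Phi^*+O(\varepsilon T)$ under ASAP with guarantees $(1+O(\varepsilon))W_j$.

*Step 1: Blocks.* In the optimal schedule, put $R_i=\max_{l\le i}B_l$ for $i\le n$ and $R_{n+1}=\Psi^*$. Define
$$E_i=\max_{l\le i}\{R_l+f[l,i)\},\qquad\omega_i=E_i-R_i.$$
Both $R$ and $E$ are nondecreasing with values in $[0,T]$, and $\omega_{n+1}=0$. Monotonicity of $f$ and (2) give
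$$E_i\le B_i+W_i,\qquad0\le\omega_i\le W_i\qquad(i\le n).\tag{7}$$

The *length* of a block $[l,m)$ is $E_m-R_l$. Splitting a block at $i$ increases the total length by $\omega_i$. We split the sequence in three passes.

1. From the current block start $l$, split at the first $i>l$ with $\omega_i\le\varepsilon(R_i-R_l)$, and continue from $i$. This adds at most $\varepsilon T$. Within each resulting block, $E_i-R_l\le2\omega_i/\varepsilon$ for $l<i<m$.

2. If a block of length $\lambda'$ has a non-first customer with $\omega_i<\varepsilon^2\lambda'$, split at the last such customer. The left part has length at most $2\varepsilon\lambda'\le\lambda'/2$. Repeat on the left part. This adds at most $2\varepsilon^2\lambda'$ per original block, and at most $\varepsilon T$ overall.

3. Split blocks shorter than $\varepsilon T/n$ into single customers. This adds at most $\varepsilon T$.

Round each length up to a *scale* $\lambda=(1+\varepsilon)^k\varepsilon T/n$ with integer $k\ge0$. This adds $O(\varepsilon T)$, and the number of possible scales is logarithmic in $n$. Every block $[l,m)$ now satisfies
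$$E_m-R_l\le\lambda\le2T,\qquad W_i\ge\varepsilon^2\lambda/2\quad(l<i<m).\tag{8}$$
By telescoping, the scales of the earlier blocks sum to at most $R_l+O(\varepsilon T)$. Including the block itself, they sum to at most $E_m+O(\varepsilon T)$.

*Step 2: Zones.* Zones will control the terms $G_i$. For $\alpha\in\mathcal A_T$, define the additive loads
$$u_\alpha(j)=g_j(\theta-1,\alpha),\qquad v_\alpha(j)=g_j(\theta,\alpha).$$
A sequence $(y_i)$ *steps at $i$ with mesh $s$* if $\lfloor y_i/s\rfloor\ne\lfloor y_{i+1}/s\rfloor$. Call $i$ a *checkpoint* if one of the monotone sequences
$$E_i,\qquad\min\{2T,u_\alpha[1,i)\},\qquad\min\{2T,v_\alpha[i,n]\}$$
steps there with mesh $\varepsilon T$. A *zone* is a single checkpoint or a maximal run of other customers. The number of zones is at most a constant $z$.

For a zone $Z$, let $i(Z)$ be a member with the smallest guarantee. Let $\alpha=\alpha(Z)$ satisfy (6) for $G_{i(Z)}$ with $\lambda=T$. Let $Z^+$ consist of $Z$ and all later zones. Let $Z^-$ consist of all earlier zones, together with $Z$ if $Z$ is a run. No sequence steps within a run, so
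$$\|\alpha\|_1+u_\alpha(Z^-)+v_\alpha(Z^+)\le G_{i(Z)}+O(\varepsilon T).\tag{9}$$
We call $u_\alpha(Z^-)$ and $v_\alpha(Z^+)$ *zone loads*. Each is at most $2T$.

*Step 3: Pieces and substitutes.* In a block $[l,m)$ of scale $\lambda$, mark the first customer, all checkpoints, and every $i$ at which $R_i-R_l$ or $E_i-R_l$ steps with mesh $\delta\lambda$. A *piece* is a marked customer or a maximal unmarked run. Each piece lies in one zone, and a block has at most a constant number $K$ of pieces.

Put $\ell_\alpha(j)=g_j(1,\alpha)$. A piece $P$ has three attributes.

- Its offset $o(P)$ is $R_i-R_l$ rounded down to a multiple of $\delta\lambda$. This is the same for all $i\in P$.
- Its threshold $w(P)$ is $\min_{i\in P}\min\{W_i,\lambda\}$, rounded down in the same way.
- Its *active* loads are the $\ell_\alpha$ with $\alpha\in\mathcal A_\lambda$ and $\ell_\alpha(P)\le\lambda$.

A *substitute* for $P$ is a possibly empty set $P'$ of customers with guarantees at least $w(P)$, such that
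$$\ell_\alpha(P')\le\ell_\alpha(P)+\delta\lambda/K\quad\text{for every active load}.$$
If $P$ is marked, we also require $|P'|\le1$.

**Claim.** *Replace the pieces of a block by disjoint substitutes. Serve them in the order of the pieces, giving all members of $P'$ offset $o(P)$. Run on its own, this block meets the guarantees $(1+O(\varepsilon))W_j$ and has reserve at most $(1+(r+1)\delta)\lambda$. For $j\in P'$ and any $i\in P$, the latest service start of $j$, minus the preceding nominal work, is at most $E_i-R_l+(r+2)\delta\lambda$.*

To prove this, let $U$ be a union of pieces and $U'$ the union of their substitutes. We have $f(U)\le\lambda$ by (8). The multiplier from (6) for $f(U)$ is active for every piece in $U$. Hence
$$f(U')\le f(U)+(r+1)\delta\lambda.$$

Let $t$ be the position of $P$ if $P$ is marked, and the position just after $P$ otherwise. Consider a stretch of customers ending just before $j$ and beginning in the substitute of a piece that starts at position $s$. It lies within the substitutes for $[s,t)$. Its initial offset plus its $f$-value is at most
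$$R_s-R_l+f[s,t)+(r+1)\delta\lambda\le E_t-R_l+(r+1)\delta\lambda.$$
The right side also bounds $o(P)$. Since $E_t\le E_i+\delta\lambda$, this proves the bound on the service start. Taking $t=m$ proves the bound on the reserve.

Subtracting $o(P)$ and using $\omega_i\le\min\{W_i,\lambda\}$ bounds the wait of $j$ by $w(P)+(r+4)\delta\lambda$. Nobody waits in the first piece. For the other pieces, (8) gives $w(P)\ge\varepsilon^2\lambda/4$, so $\delta\lambda\le4\varepsilon W_j$. The claim follows.

*Step 4: Shapes and guesses.* Set $M=q+2z$ and $\gamma=\delta/(6MK)$. A marked customer occupies a *single seat*. In an unmarked piece, so does each customer with an active load above $\gamma\lambda$; there are at most $q/\gamma$ of them. The other customers of that piece occupy one *shared seat*. The *capacity* of a seat is the vector of active loads of its occupants, rounded up to multiples of $\gamma^2\lambda$.

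The *shape* of a block records its scale and, for each piece in order, its zone, marking, offset, threshold, active loads, seats, and capacities. Each scale admits at most a constant number $N$ of shapes. The total number $N'$ of possible shapes is thus logarithmic in $n$. Let $n_c$ count the blocks of shape $c$.

A shape is *special* if it contains a checkpoint or its scale exceeds $\varepsilon^2T/(MN)$, and *ordinary* otherwise. Only constantly many blocks are special. We guess the following.

1. The number and kinds of zones and, for each zone, $W_{i(Z)}$, $\alpha(Z)$, and its two zone loads rounded up to multiples of $\varepsilon T$.

2. The shapes of all special blocks. For special shapes, put $n_c'=n_c$.

3. For each ordinary shape, $\lambda n_c$ rounded up to a multiple of $\varepsilon T/N'$. These values total $O(N'/\varepsilon)$ such units, so there are $2^{O(N'/\varepsilon)}$ possibilities, which is polynomial in $n$. Dividing by $\lambda$ and rounding down gives $n'_c\ge n_c$. The surplus blocks have total scale at most $\varepsilon T$, and $n'_c=0$ if $n_c=0$.

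4. The identity, shape, and seat of every customer who has a single seat in a special block or contributes more than $\gamma T$ to a zone load. These constantly many customers are *pinned*.

*Step 5: Filling the seats.* Consider a seat of a piece $P$ in zone $Z$, belonging to a shape with $n'_c>0$. An unpinned customer $j$ may take it if all of the following hold.

- $W_j\ge\max\{w(P),W_{i(Z)}\}$.
- When placed in $Z$, customer $j$ contributes at most $\gamma T$ to every zone load.
- Either the seat is shared and $j$'s active loads are at most $\gamma\lambda$, or it is a single seat of an ordinary shape and $j$'s active loads are within its capacity.

Find a fractional assignment subject to three kinds of constraints, all counting the pinned customers. Each single seat receives at most $n'_c$ customers. Each shared seat receives at most $n'_c$ times its capacity. Each zone load is at most its guessed value. The optimal schedule shows that this linear program is feasible.

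Normalize the three kinds of constraints by $1$, $\gamma\lambda$, and $\gamma T$, respectively. Each variable occurs in at most $M$ of them, so Lemma 3 applies. After rounding, each zone load exceeds its value in the optimal schedule by $O(\varepsilon T)$.

Open $n_c$ copies of each special shape, and $n'_c+2M$ copies of each ordinary shape with $n'_c>0$. The scales form a geometric sequence, so the additional copies have total scale at most
$$2MN\cdot\frac{\varepsilon^2T}{MN}\cdot\frac{1+\varepsilon}{\varepsilon}=O(\varepsilon T).$$

Put the customers of each single seat into distinct copies. Distribute those of each shared seat by applying Lemma 3 to the uniform split over the copies. In every copy, an active load of a piece exceeds its value in any original block of that shape by at most
$$(q/\gamma+1)\gamma^2\lambda+4M\gamma\lambda\le\delta\lambda/K.$$
Every copy therefore consists of substitutes.

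Sort the copies lexicographically by their first and last zones, and add the resulting sequence to the list. This is the original order of the blocks, apart from surplus copies and permutations of blocks lying within one run zone. In particular, the zones appear in their original order.

*Step 6: Cost.* Shift the offsets in each copy by the sum of $(1+(r+1)\delta)\lambda$ over all earlier copies. By the claim, no copy delays the next, so the relaxed guarantees hold.

Let $j$ lie in zone $Z$, and let $E'_j$ be its latest service start minus the preceding nominal work. We show that
$$E'_j\le E_{i(Z)}+O(\varepsilon T).\tag{10}$$
If the copy of $j$ contains a checkpoint, it replaces a unique block $[l,m)$. By Step 1, its shift is at most $R_l+O(\varepsilon T)$. The claim then gives (10), since $E$ varies by at most $\varepsilon T$ within a zone.

Otherwise $Z$ is a run. Let $[l,m)$ be the last original block contained in $Z$. By Step 1, all copies contained in $Z$ finish by offset $E_m+O(\varepsilon T)$. Since $E$ does not step in $Z$, we have $E_m\le E_{i(Z)}+\varepsilon T$. This proves (10).

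Now use ASAP with the relaxed guarantees on the new sequence, and denote its quantities by primes. Lemma 1(iii) gives $F'_j\le E'_j$. Duality, (9), and the bounds on the zone loads give $G'_j\le G_{i(Z)}+O(\varepsilon T)$. Since $W_j\ge W_{i(Z)}$, every non-first customer satisfies
$$
\begin{aligned}
B'_j+G'_j&\le F'_j-W_j+G'_j\\
&\le E_{i(Z)}-W_{i(Z)}+G_{i(Z)}+O(\varepsilon T)\le\Phi^*+O(\varepsilon T),
\end{aligned}\tag{11}
$$
where the last step uses (7). For the first customer, the left side is $\theta f([n])\le\Phi^*$. This proves the first assertion.

*Step 7: Exact guarantees for quadratic budgets.* If $x,y\in X$ have disjoint supports, then $(x+y)/\sqrt2\in X$. Hence
$$f(I\cup J)\ge(f(I)+f(J))/\sqrt2\quad\text{for disjoint }I,J.$$
Write the relaxed guarantees as $(1+\eta)W_j$, where $\eta=O(\varepsilon)$ and $\eta\le1/4$. Let $F_j$ be the ASAP value for the new sequence with the exact guarantees. By Lemma 1(iii), $F_j=S-w\ge0$ for some cuts, where $S$ is the total $f$-value of the windows and $w$ is the total guarantee of the cuts.

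Keep either the odd-numbered or the even-numbered cuts, whichever have the smaller total guarantee. Each new window merges at most two old ones, so
$$F'_j\ge S/\sqrt2-(1+\eta)w/2\ge w/13.$$
Keeping all cuts gives $F'_j\ge F_j-\eta w$. Therefore
$$F_j\le(1+13\eta)F'_j\le F'_j+O(\varepsilon T).$$
So (11) also holds for ASAP with the exact guarantees. □

### D. Complexity

**Proof of Theorem 1.** We reduce from 3-Partition, which is strongly NP-complete (Garey and Johnson 1979). Given $3m$ integers $s_j\in(S/4,S/2)$ with sum $mS$, it asks for a partition into $m$ groups of sum $S$.

Create a customer with $\sigma_j=\sqrt{s_j}$ for each integer. Add $m$ *separators* with $\sigma_j=D=12mS^2$. Set $W=\sqrt S$, $\mu_j=d_j=-a_j=\sigma_j$, $L=\mu([n])$, and $c_o=1$. Then $f(I)=(\sum_{j\in I}\sigma_j^2)^{1/2}$. By Lemma 1(iv), the worst-case cost is $\|\sigma\|_2+2\max_iB_i$.

Suppose a partition exists. Follow each group by a separator. Put $D'=D+S/D$, and increase the offset by $D'-W$ after each separator. A stretch with no separator has $f\le W$. A stretch with $k\ge1$ separators has
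$$f\le\sqrt{kD^2+(k+1)S}\le\sqrt k\,D'\le W+k(D'-W),$$
since $D'\ge2W$. The schedule is feasible, and
$$\max_iB_i\le(m-1)(D-W)+\frac1{12S}.$$

Suppose no partition exists. By (2), $B_n\ge\sum_I(f(I)-W)$ for every division of $[1,n)$ into windows. If the last customer is not a separator, one window per separator gives $B_n\ge m(D-W)$. Otherwise the remaining customers form $m$ possibly empty runs, one of which has sum at least $S+1$. Make this run a window, and cover the rest of $[1,n)$ by $m-1$ windows with one separator each. In both cases,
$$B_n\ge(m-1)(D-W)+\sqrt{S+1}-\sqrt S\ge(m-1)(D-W)+\frac1{3S}.$$

Rounding the square roots to multiples of $1/(100nS)$ changes every ASAP offset by at most $1/(50S)$. The gap survives, and all numbers are polynomially bounded integers after scaling. □

**Proof of Theorem 2.** (a) Query $f([n])$ and each $d_j=f(\{j\})$. First serve the customers with $W_j<f([n])/\sqrt n$, each with buffer $d_j$. Then serve the others without buffers. The former never wait, and the latter wait at most $f([n])\le\sqrt nW_j$.

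Let $\Psi^*$ be the reserve of an optimal schedule. By (3), $\Psi^*\ge f([n])$. Cutting at every customer with $d_j>W_j$ also gives $\Psi^*\ge\sum_j(d_j-W_j)^+$. Our reserve thus satisfies
$$\Psi\le\sum_j(d_j-W_j)^++(\sqrt n+1)f([n])\le(\sqrt n+2)\Psi^*.$$
The scenario $x=0$ gives $\mathrm{OPT}\ge L-\mu([n])+(1+c_o)(\mu([n])-L)^+$. By (1), our worst-case cost is therefore at most $\mathrm{OPT}+f^-+(1+c_o)\Psi$. This is $O(\sqrt n)\,\mathrm{OPT}$ by Lemma 1(iv).

(b) Let $n=m^2$, $k=\lceil\log_2n\rceil$, $W_j=k$, $\mu_j=1$, and $L=n$. Assign each customer independently and uniformly to one of $m$ classes $V_1,\dots,V_m$. Define
$$X_0=\{x\in[0,1]^n:x([n])\le m\},\qquad X=\{x\in X_0:x(V_c)\le k\ \ \forall c\}.$$
For $X$, it is feasible to serve the classes in turn and increase the offset by $k$ after each. Hence $\mathrm{OPT}\le(1+c_o)mk$.

Fix the algorithm's random choices, and run it on an oracle for $X_0$ that returns 0–1 maximizers. Consider the supports of all answers, and the $m$ consecutive groups of $m$ customers in the output sequence. These are polynomially many sets of size at most $m$, all independent of the classes. The indicator of any one of them lies outside $X$ with probability at most
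$$m\binom mk m^{-k}\le m/k!,$$
which is superpolynomially small. With probability $1-o(1)$, all of them lie in $X$.

Let the oracle for $X\subseteq X_0$ give the same answer whenever that answer lies in $X$. On the event above, the algorithm has the same output for $X$, and each of the $m$ groups has $f$-value $m$.

Put $\rho=m/(3k)$. If the output meets the guarantees $\rho k$, cutting between the groups in (3) gives $\Psi\ge n/2$. Its worst-case cost is then at least $(1+c_o)(n/2-m)$, which exceeds $\rho\,\mathrm{OPT}$ for $m>6$. By averaging, some fixed choice of classes makes the algorithm fail with probability $1-o(1)$. □
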